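\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ACA}{\mathsf{ACA}_0}
\newcommand{\CA}[1]{\Pi^1_{#1}\text{-}\mathsf{CA}_0}
\newcommand{\CAp}{\Pi^1_{1}\text{-}\mathsf{CA}_0^{+}}
\newcommand{\DC}[1]{\Sigma^1_{#1}\text{-}\mathsf{DC}_0}
\newcommand{\EVP}{\mathrm{EVP}}
\newcommand{\MET}{\mathrm{MET}}
\newcommand{\HJ}{\operatorname{HJ}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{The exact logical strength of set-valued Ekeland principles\\ on separable spaces}
\author{Claude}
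\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the logical strength of Ekeland's principle for the lower set relation. The maps considered go from a complete separable metric space to a separable Banach space and have an analytic graph and a scalarly lower bounded image. Two standard semicontinuity assumptions and two standard closedness assumptions give four principles. Over $\ACA$, they are equivalent to $\Pi^1_1$ comprehension, the existence of $\omega$-th hyperjumps, $\Pi^1_2$ comprehension and strong $\Sigma^1_3$ dependent choice, respectively. Only the first has the strength of the scalar principle. The last is equivalent to the principle for bounded maps into $\ell_2$ with closed graph, even for Lipschitz maps on a Cantor set. Hence, if ZF is consistent, this principle is not provable in ZF with countable choice, whereas the scalar principle on separable spaces is a theorem of ZF.
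\end{abstract}

\section{Introduction}

Let $f$ be a lower semicontinuous function which is bounded from below on a complete metric space $(X,d)$. By Ekeland's principle \cite{Eke}, each point of $\dom f$ lies above a point which is minimal for the order $f(x)+d(x,u)\leq f(u)$. In set optimization, $f$ is replaced by a map $\Gamma:X\rightrightarrows Y$ into a space ordered by a convex cone $K$, a direction $k^0\in K$ is fixed, and the order becomes
\begin{equation}\label{order}
x\preceq u\quad:\Longleftrightarrow\quad \Gamma(u)\subset\Gamma(x)+d(x,u)k^0+K .
\end{equation}

Minimal elements for \eqref{order} were first obtained by Ha \cite{Ha} and by Hamel and L\"ohne \cite{HL}. Ha assumed that $\Gamma$ is $K$-lower semicontinuous and that the sets $\Gamma(x)+K$ are closed. Qiu \cite{Qiu12,Qiu14} relaxed the first assumption to sequential lower monotonicity and the second to closedness in the direction $k^0$. Hamel and Z\u{a}linescu \cite{HZ} derived these and many other versions from one minimal element theorem. They proved that theorem both from the Brezis--Browder principle \cite{BB} and by a bare countable induction.

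Whether extensions of Ekeland's principle say more than the original is a recurring question; see, for example, \cite{BK}. The usual answer is negative. For arbitrary complete metric spaces, Ekeland's principle is equivalent in ZF to the axiom of dependent choice \cite{Bru,DM}, and so are the Brezis--Browder principle and many statements in between \cite{Tur10,Tur13}. However, these equivalences pass through auxiliary spaces which need not be separable. They do not tell whether the scalar principle on separable spaces yields the set-valued ones on separable spaces, nor whether weakening an assumption requires a stronger argument.

Reverse mathematics \cite{Sim} measures this by the set existence axioms to which a theorem is equivalent. Fern\'andez-Duque, Shafer and Yokoyama \cite{FSY} proved that the scalar principle is equivalent to $\CA1$, the strongest of the five classical systems of that subject. Caristi's theorem is weaker, even for Borel functions \cite{FSTY}. Equivalences at higher levels are rare. The best known one, with $\CA2$, is a metrization theorem for spaces of maximal filters \cite{MS}. (For the different, higher-order framework, see \cite{San}.) We know of no theorem of variational analysis which has been shown to require more than $\CA1$ in second-order arithmetic.

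In this paper the question is settled for the order \eqref{order}. Let $X$ be separable, let $Y$ be a separable Banach space with a closed cone $K$, and let $\Gamma$ have an analytic (for example, Borel) graph and a scalarly lower bounded image. Theorem \ref{t-main} shows that, over the base theory $\ACA$, the four resulting principles are equivalent to the following systems.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
 & $\Gamma(x)+K$ closed & $\Gamma(x)+K$ closed in direction $k^0$\\ \hline
$K$-lower semicontinuous & $\CA1$ & $\CA2$\\
sequentially lower monotone & $\CAp$ & strong $\DC3$
\end{tabular}
\end{center}
The four systems have different consistency strengths. Thus Ha's theorem is exactly as strong as Ekeland's, and each of the two relaxations of its assumptions gives a strictly stronger theorem.

The highest level is reached without any special assumption. By Theorem \ref{t-closed}, strong $\DC3$ is equivalent to the following statement: \emph{if $X$ is complete and separable, $K=\ell_2^+$, $k^0\in K\setminus\{0\}$, and $\Gamma:X\rightrightarrows\ell_2$ has a closed graph and a bounded image, then each point of $\dom\Gamma$ lies above a minimal one.} This remains so for Lipschitz maps on a compact space. Combined with a model of Friedman, Gitman and Kanovei \cite{FGK}, it follows that the statement is not provable in ZF with countable choice, provided ZF is consistent (Corollary \ref{c-zf}). So the dependent choices in the countable induction cannot be removed, although for the scalar principle on separable spaces they can.

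The upper bounds in Section \ref{s-upper} adapt the countable induction of \cite{HZ}. The lower bounds rest on Section \ref{s-constr}. There we show that inclusions between sets of the form $\Gamma(x)+K$ can express any $\Pi^1_2$ condition, in such a way that minimal points become maximal partial choice functions. Ordering partial choices by means of a weighted count is an idea from \cite{Bru,DM,FSY}; what is new is their realization by the set relation under each of the four sets of assumptions.

\section{Preliminary Notions and Results}\label{s-prelim}

We follow \cite{Sim} for second-order arithmetic and for the coding of complete separable metric spaces and separable Banach spaces. Formulas may contain set parameters. The base theory $\ACA$ provides comprehension and induction for arithmetical formulas. The system $\CA r$ adds comprehension, and hence induction, for $\Pi^1_r$ and $\Sigma^1_r$ formulas. The union of these systems is full second-order arithmetic $\mathsf Z_2$. A result labelled with a system is proved in that system.

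Fix a universal $\Pi^0_1$ formula, and let $P^B_e\subset\N^\N$ be the $e$-th closed set which it defines from $B\subset\N$. The \emph{hyperjump} of $B$ is $\HJ(B):=\{e\mid P^B_e\neq\emptyset\}$. For $W\subset\N\times\N$, let $W_n$ be the $n$-th column of $W$, and let $W^n$ be the part of $W$ formed by the columns with index less than $n$. Two more systems arise by adding the following axioms to $\ACA$.

\begin{description}
\item[$\CAp$:] for each $A$ there is a sequence $(H_n)$ with $H_0=A$ and $H_{n+1}=\HJ(H_n)$ for all $n$.
\item[Strong $\DC r$:] $\exists W\,\forall n\,\forall B\,\big(\eta(n,W^n,B)\to\eta(n,W^n,W_n)\big)$, for each $\Sigma^1_r$ formula $\eta$.
\end{description}

We use the following standard facts. Here $a[k]$ is the initial segment of $a$ of length $k$.

\begin{description}
\item[(S1)] In $\ACA$, each $\Pi^1_2$ formula $\psi(i,a)$, with $a\in2^\N$, is equivalent to one of the form
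\[
\forall u\in\N^\N\ \exists v\in\N^\N\ \forall k\ \ \theta(i,a[k],u[k],v[k]),
\]
where $\theta$ is decidable relative to the parameters. If $a$ does not occur in $\psi$, then it does not occur in $\theta$ \cite[Lem.~V.1.4]{Sim}.
\item[(S2)] Over $\ACA$, the system $\CA1$ says that $\HJ(B)$ exists for all $B$. Each subset of $\N$ which is $\Sigma^1_1$ in $B$ is recursive in $\HJ(B)$. Each nonempty class of sets which is $\Sigma^1_1$ in $B$ has a member recursive in $\HJ(B)$ (Kleene's basis theorem) \cite[Sects.~VII.1--2]{Sim}. By the $s$-$m$-$n$ theorem, there is a primitive recursive $g$ such that $e\in\HJ(C)\Leftrightarrow g(c,e)\in\HJ(B)$ whenever program $c$ computes $C$ from $B$.
\item[(S3)] Strong $\DC r$ implies $\CA r$ and the $\Sigma^1_r$ schemes of choice and dependent choice. For $r=1,2$ it is equivalent to $\CA r$ \cite[Sect.~VII.6]{Sim}. In particular, in $\CA1$ the $\Sigma^1_1$ formulas are closed under number quantifiers.
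\item[(S4)] Strong $\DC r$ proves that there is a countable coded $\beta_r$-model, that is, an $\omega$-model which is correct about $\Sigma^1_r$ statements \cite[Th.~VII.7.4]{Sim}.
\end{description}

In the list
\begin{equation}\label{chain}
\CA1,\qquad \CAp,\qquad \CA2,\qquad \text{strong }\DC3,
\end{equation}
each system includes its predecessor and proves the consistency of it. Indeed, the sets recursive in some $H_n$ form an $\omega$-model of $\CA1$. The other two steps follow from (S3) and (S4), because $\CAp$ and $\CA2$ are axiomatized by a $\Pi^1_3$ and a $\Pi^1_4$ sentence, respectively.

Our blanket assumption on the data is the following.

\begin{description}
\item[(H)] $(X,d)$ is a complete separable metric space, $Y$ is a separable Banach space, $K\subset Y$ is a closed convex cone and $k^0\in K$. The graph of $\Gamma:X\rightrightarrows Y$ is analytic, that is, given by a $\Sigma^1_1$ formula which respects equality of points. There is $z^*\in Y^*$, nonnegative on $K$, such that $z^*(k^0)=1$ and $z^*(\Gamma(X))$ is bounded from below.
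\end{description}

Then \eqref{order} is a preorder given by a $\Pi^1_2$ formula. Set $S(u):=\{x\in X\mid x\preceq u\}$. We call $\bar x$ an \emph{Ekeland point for} $x_0\in\dom\Gamma$ if $\bar x\in S(x_0)$ and $S(\bar x)=\{\bar x\}$. A set given by a formula is called closed if each point outside it lies in an open ball which misses it. Consider the conditions:

\begin{description}
\item[(L)] $\{x\in X\mid y\in\Gamma(x)+K\}$ is closed for each $y\in Y$.
\item[(M)] If $x_n\to x$ and $\Gamma(x_n)\subset\Gamma(x_{n+1})+K$ for all $n$, then $\Gamma(x_n)\subset\Gamma(x)+K$ for all $n$.
\item[(T)] $\Gamma(x)+K$ is closed for each $x\in X$.
\item[(D)] If $y+tk^0\in\Gamma(x)+K$ for all $t>0$, then $y\in\Gamma(x)+K$.
\end{description}

Condition (L) is $K$-lower semicontinuity, (M) is $K$-sequential lower monotonicity, and (D) is closedness in the direction $k^0$. Clearly, (T) implies (D). For $\mathrm P\in\{\mathrm L,\mathrm M\}$ and $\mathrm Q\in\{\mathrm T,\mathrm D\}$, consider the statement
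\begin{description}
\item[$\EVP(\mathrm P,\mathrm Q)$:] if (H), (P) and (Q) hold, then each $x_0\in\dom\Gamma$ has an Ekeland point.
\end{description}

\begin{remark}{\rm
Up to the form of the boundedness assumption, $\EVP(\mathrm L,\mathrm T)$ is the case of Ha's theorem \cite[Th.~3.1]{Ha} with separable spaces and analytic graphs. In the same way, $\EVP(\mathrm M,\mathrm T)$ and $\EVP(\mathrm M,\mathrm D)$ correspond to \cite[Cors.~3.5 and 3.6]{Qiu14}, and $\EVP(\mathrm L,\mathrm D)$ is a case of \cite[Th.~4.1]{TZ}. All four are contained in \cite[Cor.~5.14]{HZ}. The scalar principle is the case $\Gamma(x)=[f(x),\infty)$ of $\EVP(\mathrm L,\mathrm T)$.}
\end{remark}

\section{The minimal element theorem and dependent choice}\label{s-upper}

Let $Z$ be a second complete separable metric space, and let $\mathcal A\subset X\times Z$ be preordered by $\preceq$. For $w,w'\in\mathcal A$, we write $d(w,w')$ for the distance between the $X$-components. The next condition and the next statement are those of \cite[Th.~3.7]{HZ}, the latter restricted to definable data.

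\begin{description}
\item[(C0)] If $(w_n)\subset\mathcal A$ and $w_{n+1}\preceq w_n$ for all $n$, then $(w_n)$ is $d$-Cauchy and there is $w\in\mathcal A$ with $w\preceq w_n$ for all $n$.
\item[$\MET_r$:] if $\mathcal A$ and $\preceq$ are $\Sigma^1_r$ and (C0) holds, then for each $w_0\in\mathcal A$ there is $\bar w\in\mathcal A$ such that $\bar w\preceq w_0$, and $\mathcal A\ni w\preceq\bar w$ implies $d(w,\bar w)=0$.
\end{description}

The induction which proves this statement looks only at a countable part of $\mathcal A$. Call a family $(a_i)_{i\in J}\subset\mathcal A$, with $J\subset\N$, a \emph{skeleton} if it has two properties:
\begin{itemize}
\item $\{(i,l)\in J\times J\mid a_i\preceq a_l\}$ exists as a set;
\item if $l\in J$, $m\in\N$, and some $w\in\mathcal A$ satisfies $w\preceq a_l$ and $d(w,a_l)>2^{-m}$, then some $a_i$ does.
\end{itemize}

\begin{lemma}[$\ACA$]\label{l-skel}
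If \emph{(C0)} holds and $w_0$ belongs to a skeleton, then the conclusion of $\MET_r$ holds for $w_0$.
\end{lemma}

\begin{proof}
We define a sequence in the skeleton, starting from $w_0$. Given $w_n$, take the least $m$, and then the least $i\in J$, such that $a_i\preceq w_n$ and $d(a_i,w_n)>2^{-m}$, and put $w_{n+1}:=a_i$. If there is no such pair, put $w_{n+1}:=w_n$. This is a recursion on indices along an arithmetically defined function, so the sequence exists. By the second property of a skeleton,
\[
d(w_{n+1},w_n)\leq2^{-m}\quad\Longrightarrow\quad d(w,w_n)\leq 2^{-m}\ \text{ whenever }\mathcal A\ni w\preceq w_n .
\]
By (C0), the premise holds for each $m$ and all large $n$, and there is $\bar w\in\mathcal A$ below all $w_n$. If $\mathcal A\ni w\preceq\bar w$, then $w$ and $\bar w$ are both below all $w_n$. Hence $d(w,\bar w)\leq 2^{1-m}$ for every $m$.
\end{proof}

\begin{theorem}\label{t-met}
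For each $r\geq1$, strong $\DC r$ proves $\MET_r$.
\end{theorem}

\begin{proof}
Let $\eta(0,W,B)$ say that $B$ is the given code of $w_0$. Let $\eta(\langle l,m\rangle+1,W,B)$ say that
\[
W_l\in\mathcal A,\quad B\in\mathcal A,\quad B\preceq W_l,\quad d(B,W_l)>2^{-m}.
\]
This formula is $\Sigma^1_r$, and $l\leq\langle l,m\rangle$ for the usual pairing function. Take $W$ as given by strong dependent choice. By $\Sigma^1_r$ comprehension, $J:=\{i\mid W_i\in\mathcal A\}$ and the order between the $W_i$, $i\in J$, exist as sets. So $(W_i)_{i\in J}$ is a skeleton containing $w_0$, and Lemma \ref{l-skel} applies.
\end{proof}

We return to the order \eqref{order} on $\mathcal A:=\dom\Gamma$, with $Z$ a singleton. Note that (H) holds whenever $Y=\ell_2$, $K=\ell_2^+$, $k^0\in K\setminus\{0\}$, and $\Gamma$ has a closed graph and a bounded image.

\begin{lemma}[$\CA1$]\label{l-c0}
Assume \emph{(H)}. Then $(\dom\Gamma,\preceq)$ verifies \emph{(C0)} in each of the following cases:

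\emph{(i)} \emph{(M)} and \emph{(D)} hold;

\emph{(ii)} $Y=\ell_2$, $K=\ell_2^+$, and $\Gamma$ has a closed graph and a bounded image.
\end{lemma}

\begin{proof}
Let $(x_n)\subset\dom\Gamma$ be decreasing. Fix $n$ and $y\in\Gamma(x_n)$. By $\Sigma^1_1$ induction,
\begin{equation}\label{tele}
y-\sum\nolimits_{l=n}^{m-1}d(x_l,x_{l+1})\,k^0\in\Gamma(x_m)+K\qquad\forall m\geq n .
\end{equation}
Applying $z^*$, we see that $\sum_l d(x_l,x_{l+1})<\infty$. So $(x_m)$ converges to some $x$. It remains to show that $y-d(x_n,x)k^0\in\Gamma(x)+K$.

(i) By \eqref{tele} and (M), we have $y-d(x_n,x_m)k^0\in\Gamma(x)+K$ for all $m\geq n$. Now let $m\to\infty$ and use (D).

(ii) Put $y_n:=y$. By $\Sigma^1_1$ dependent choice, there are $y_m\in\Gamma(x_m)$, $m>n$, such that $y_m-y_{m+1}-d(x_m,x_{m+1})k^0\in K$ for $m\geq n$. Elements of $K$ have nonnegative inner products, so
\[
\|y_l-y_m\|^2\leq\|y_n-y_m\|^2-\|y_n-y_l\|^2\qquad(n\leq l\leq m).
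\]
The numbers $\|y_n-y_m\|$ therefore increase. They are bounded, and so $(y_m)$ is Cauchy. Its limit $\bar y$ belongs to $\Gamma(x)$. Passing to the limit in $y-y_m-d(x_n,x_m)k^0\in K$, we get $y-\bar y-d(x_n,x)k^0\in K$.
\end{proof}

Under (T), the order has a simpler description. Let $(U_k)$ list the rational open balls of $Y$, and set $I(u):=\{k\mid U_k\cap\Gamma(u)\neq\emptyset\}$. Since $\Gamma(x)+K$ is closed,
\begin{equation}\label{balls}
x\preceq u\iff \forall k\in I(u):\ \big(U_k-d(x,u)k^0\big)\cap\big(\Gamma(x)+K\big)\neq\emptyset .
\end{equation}
In $\CA1$ the set $I(u)$ exists, and \eqref{balls} shows that $S(u)$ is $\Sigma^1_1$ in $u$, $I(u)$ and the data.

\begin{proposition}\label{p-upper}
The systems $\CA1$, $\CAp$, $\CA2$ and strong $\DC3$ prove $\EVP(\mathrm L,\mathrm T)$, $\EVP(\mathrm M,\mathrm T)$, $\EVP(\mathrm L,\mathrm D)$ and $\EVP(\mathrm M,\mathrm D)$, respectively.
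\end{proposition}

\begin{proof}
Fix $x_0\in\dom\Gamma$.

\emph{The case} (M, D). The order is $\Pi^1_2$, so Lemma \ref{l-c0}\,(i) and Theorem \ref{t-met} with $r=3$ apply.

\emph{The case} (M, T). Let $A$ code the data and $x_0$, and let $(H_n)$ be the iterated hyperjumps of $A$. By arithmetical comprehension there is a sequence $\mathcal M$ listing all sets which are recursive in some $H_n$. It is closed under joins, Turing reducibility and the hyperjump. Let $(a_i)_{i\in J}$ consist of those terms of $\mathcal M$ which code points of $\dom\Gamma$.

By \eqref{balls}, the relation $a_i\preceq a_l$ is arithmetical in two $\Sigma^1_1$ sets of numbers, and so it exists as a set. Moreover, $I(a_l)\in\mathcal M$ by (S2). Hence the class $\{x\in S(a_l)\mid d(x,a_l)>2^{-m}\}$ is $\Sigma^1_1$ in a member of $\mathcal M$. If it is nonempty, then it meets $\mathcal M$ by the basis theorem. Thus $(a_i)_{i\in J}$ is a skeleton containing $x_0$, and Lemmas \ref{l-c0}\,(i) and \ref{l-skel} apply.

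\emph{The cases} (L, T) \emph{and} (L, D). In both cases (L) and (D) hold. For $y\in Y$, set
\[
G_y:=\{(x,t)\in X\times\R\mid y+tk^0\in\Gamma(x)+K\}.
\]
This set is closed. Indeed, if $(x,t)\notin G_y$, then (D) gives $t'>t$ with $(x,t')\notin G_y$, and (L) gives a ball $V\ni x$ such that $V\times(-\infty,t']$ misses $G_y$.

Call a rational open ball $V\subset X$ \emph{bad} if
\[
\exists y\in\Gamma(x_0)\ \ \forall x\in V:\quad (x,-d(x,x_0))\notin G_y .
\]
Since each $G_y$ is closed, $X\setminus S(x_0)$ is the union of the bad balls. In particular, $S(x_0)$ is closed. Being bad is a $\Sigma^1_2$ property. So in $\CA2$ the set of bad balls exists, and $S(x_0)$ is arithmetical in it. Under (T), $S(x_0)$ is $\Sigma^1_1$ in $\CA1$ by \eqref{balls}. In both cases, then, $S(x_0)$ is closed and $\Sigma^1_1$ in some parameter.

Fix $y_0\in\Gamma(x_0)$, and order $\mathcal A:=G_{y_0}\cap(S(x_0)\times\R)$ by letting $(x,t)$ be below $(x',t')$ if $t+d(x,x')\leq t'$. The set $\mathcal A$ is closed and $\Sigma^1_1$, and $t$ is bounded from below on it by (H). So (C0) holds. Apply $\MET_1$, which is available by (S3) and Theorem \ref{t-met}, to $(x_0,0)$, and let $(\bar x,\bar t)\in\mathcal A$ be the resulting point. Then $\bar x\in S(x_0)$. If $x\preceq\bar x$, then $x\in S(x_0)$ and
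\[
y_0+\bar tk^0\in\Gamma(\bar x)+K\subset\Gamma(x)+d(x,\bar x)k^0+K .
\]
So $(x,\bar t-d(x,\bar x))$ belongs to $\mathcal A$ and is below $(\bar x,\bar t)$. Hence $x=\bar x$.
\end{proof}

\section{A few technical constructions}\label{s-constr}

Everything in this section is proved in $\ACA$.

Let $\mathcal S:=\N^{<\N}\cup\N^\N$. We write $\sigma\sqsubseteq\tau$ if $\tau$ extends $\sigma$, denote concatenation by juxtaposition, and put $\sigma[k]:=\sigma$ if $k\geq|\sigma|$. For $\sigma\neq\tau$, let $\delta(\sigma,\tau):=2^{-k}$, where $k$ is the length of their longest common initial segment. Then $(\mathcal S,\delta)$ is a complete separable metric space in which the finite sequences are isolated.

Let $E$ be the space $\ell_2$ over the nonempty finite sequences, with unit vectors $e_s$ and positive cone $E_+$. Define
\[
j:\mathcal S\to E,\qquad j(\sigma):=-\sum_{\emptyset\neq s\sqsubseteq\sigma,\ s\text{ finite}}2^{-|s|}e_s .
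\]

\begin{lemma}\label{l-j}
\emph{(i)} One has $\|j(\sigma)\|\leq1$ and $\frac12\delta(\sigma,\tau)\leq\|j(\sigma)-j(\tau)\|\leq\delta(\sigma,\tau)$. Moreover, $j(\sigma)\leq j(\tau)$ if and only if $\tau\sqsubseteq\sigma$.

\emph{(ii)} For each $y\in j(\mathcal S)+E_+$ there is $\sigma_y\in\mathcal S$ such that $j(\sigma)\leq y\Leftrightarrow\sigma_y\sqsubseteq\sigma$.

\emph{(iii)} If $Q\subset\mathcal S$ is closed, then so is $j(Q)+E_+$.
\end{lemma}

\begin{proof}
Assertion (i) is read off from the coordinates. For $y\in E$, set $N(y):=\{s\mid y_s<0\}$. Then $j(\sigma)\leq y$ if and only if $y_s\geq-2^{-|s|}$ for all $s$ and $\sigma$ extends each member of $N(y)$. This gives (ii), with $\sigma_y$ the union of the chain $N(y)$.

For (iii), let $y$ be adherent to $j(Q)+E_+$. Then $y_s\geq-2^{-|s|}$ for all $s$. Each finite subset of $N(y)$ is contained in $N(y')$ for some $y'\in j(Q)+E_+$, and so its members have a common extension in $Q$. Hence $N(y)$ is a chain; let $\sigma_y$ be its union. If $N(y)$ is finite, then some $\sigma\in Q$ extends $\sigma_y$. Otherwise $\sigma_y$ is adherent to $Q$, and we take $\sigma:=\sigma_y\in Q$. In both cases $j(\sigma)\leq y$.
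\end{proof}

The domain of all our examples is the space of \emph{configurations}
\[
\X:=\big(\{*\}\cup2^\N\big)^\N,\qquad d(x,x'):=\sum\nolimits_{i}2^{-i}\rho\big(x(i),x'(i)\big),
\]
where $\rho=\delta$ on $2^\N$ and $\rho(*,a)=1$ for $a\in2^\N$. It is compact and homeomorphic to the Cantor set. We say that \emph{slot} $i$ is \emph{empty} in $x$ if $x(i)=*$, and \emph{filled} otherwise. The configuration with all slots empty is denoted by $\mathbf o$. We say that $x'$ \emph{extends} $x$ if $x'(i)=x(i)$ for each slot $i$ filled in $x$. The function $h(x):=\sum_{x(i)=*}2^{-i}$ is $1$-Lipschitz, and
\begin{equation}\label{height}
x'\text{ extends }x\quad\Longrightarrow\quad h(x')+d(x,x')=h(x).
\end{equation}

A \emph{system} is a family of sets $T_i(x)\subset\mathcal S\times\mathcal S$, for $i\in\N$ and $x\in\X$, with two properties. Each $T_i(x)$ contains $\{\emptyset\}\times\mathcal S$, and the relation $(\sigma,\tau)\in T_i(x)$ is closed and given by a $\Pi^0_1$ formula. Let $p_i$ be the sequence of $i$ zeros followed by a one, and set
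\begin{align*}
T(x)&:=\big\{(p_i\sigma,\tau)\mid i\in\N,\ (\sigma,\tau)\in T_i(x)\big\}\cup\big(\{0^\infty\}\times\mathcal S\big),\\
\Gamma(x)&:=\big\{(h(x),j(\sigma),j(\tau))\mid(\sigma,\tau)\in T(x)\big\}\subset Y:=\R\times E\times E .
\end{align*}
We identify $Y$ with $\ell_2$ and take $K:=\ell_2^+$, $k^0:=(1,0,0)$, and the first coordinate as $z^*$. Finally, a subset of $\mathcal S\times\mathcal S$ \emph{covers} a pair $(\sigma,\tau)$ if it contains some $(\sigma',\tau')$ with $\sigma\sqsubseteq\sigma'$ and $\tau\sqsubseteq\tau'$. It covers a set of pairs if it covers each of them.

\begin{lemma}\label{l-sys}
Let $\Gamma$ be the map of a system.

\emph{(i)} $\Gamma$ has nonempty values, a closed graph and a bounded image, and it verifies \emph{(D)}.

\emph{(ii)} For $t\geq0$, one has $\Gamma(x)\subset\Gamma(x')+tk^0+K$ if and only if $h(x')+t\leq h(x)$ and $T_i(x')$ covers $T_i(x)$ for every $i$.

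\emph{(iii)} If each $T_i(x)$ has the form $Q_i(x)\times\mathcal S$, then \emph{(T)} holds.

\emph{(iv)} If $\{x\mid T_i(x)\text{ covers }(\sigma,\tau)\}$ is closed for all $i,\sigma,\tau$, then \emph{(L)} holds.

\emph{(v)} Suppose that $(\sigma[k],\tau)\in T_i(x')$ whenever $(\sigma,\tau)\in T_i(x)$ and $\rho(x(l),x'(l))\leq2^{-k}$ for all $l\leq i$. Then $\Gamma$ is $2$-Lipschitz for the Hausdorff distance.
\end{lemma}

\begin{proof}
(i) The sets $\{\sigma\mid p_i\sqsubseteq\sigma\}$ are clopen and disjoint, and they accumulate only at $0^\infty$. So $T$ has a closed graph. The set $j(\mathcal S)$ is $\Pi^0_1$ and $j^{-1}$ is Lipschitz on it, so the graph of $\Gamma$ is closed, with a $\Pi^0_1$ definition. Condition (D) holds because $\Gamma(x)+K$ is the product of $[h(x),\infty)$ and a subset of $E\times E$.

(ii) By Lemma \ref{l-j}\,(i), the inclusion says that $h(x')+t\leq h(x)$ and that $T(x')$ covers $T(x)$. A pair whose first entry begins with $p_i$ can be covered only by a pair of the same kind.

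(iii) Here $T(x)=Q\times\mathcal S$ with $Q$ closed. By Lemma \ref{l-j}\,(iii), $\Gamma(x)+K$ is a product of three closed sets.

(iv) Let $y=(t,y_1,y_2)$. By Lemma \ref{l-j}\,(ii), the set in (L) is either empty or equal to
\[
\{x\mid h(x)\leq t\}\cap\{x\mid T(x)\text{ covers }(\sigma_{y_1},\sigma_{y_2})\}.
\]
The second set is $\X$ if $\sigma_{y_1}\sqsubseteq0^\infty$. Otherwise it is empty or one of the sets in the hypothesis.

(v) Let $x\neq x'$ and $(\sigma,\tau)\in T_i(x)$. The number $\max_{l\leq i}\rho(x(l),x'(l))$ is zero or of the form $2^{-m}$, and it is at most $2^id(x,x')$. So there is $k$ with
\[
\max_{l\leq i}\rho(x(l),x'(l))\leq2^{-k}\leq2^id(x,x').
\]
Then $(p_i(\sigma[k]),\tau)\in T(x')$ and $\delta(p_i\sigma,p_i(\sigma[k]))\leq2^{-i-k}\leq d(x,x')$. The pairs $(0^\infty,\tau)$ belong to both $T(x)$ and $T(x')$. The claim follows from Lemma \ref{l-j}\,(i), since $h$ is $1$-Lipschitz.
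\end{proof}

A \emph{filling problem} is a property ``slot $i$ is \emph{correct} in $x$'' which implies that slot $i$ is filled in $x$, and which persists when $x$ is extended. We call $x'$ a \emph{correct extension} of $x$ if it extends $x$ and each slot which is filled in $x'$ but empty in $x$ is correct in $x'$. A \emph{solution} is a configuration in which every filled slot is correct and no empty slot can be filled so as to become correct.

A map $\Gamma$ on $\X$ with nonempty values \emph{represents} the problem if, for all $x$ and $x'$,
\begin{equation}\label{rep}
x'\preceq x\iff\Gamma(x)\subset\Gamma(x')+K\iff x'\text{ is a correct extension of }x .
\end{equation}
By \eqref{height} and Lemma \ref{l-sys}\,(ii), the map of a system does so provided that
\begin{equation}\label{cover}
T_i(x')\text{ covers }T_i(x)\text{ for every }i\iff x'\text{ is a correct extension of }x .
\end{equation}

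\begin{lemma}\label{l-fill}
If $\Gamma$ represents a filling problem, then \emph{(M)} and \emph{(C0)} hold, and each Ekeland point for $\mathbf o$ is a solution.
\end{lemma}

\begin{proof}
Let $x_{n+1}$ be a correct extension of $x_n$ for each $n$. By arithmetical induction, $x_m$ extends $x_n$ for $m\geq n$. So each slot is eventually constant, and $(x_n)$ converges to a configuration $x$ which extends all $x_n$. A slot which is filled in $x$ but empty in $x_n$ is first filled in some $x_{m+1}$. It is correct there, and hence correct in $x$. So $x$ is a correct extension of each $x_n$, and \eqref{rep} gives (M) and (C0). The last assertion is immediate from \eqref{rep}.
\end{proof}

We now define the filling problems which will be used. Let finite sets $\pi(i)\subset\{0,\dots,i-1\}$ and a $\Pi^1_2$ formula $\psi(i,a)$ be given. Say that slot $i$ is \emph{ready} in $x$ if all slots in $\pi(i)\cup\{i\}$ are filled. In this case set
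\[
x^{(i)}:=\{\langle m,l\rangle\mid l\in\pi(i)\cup\{i\},\ m\in x(l)\}.
\]
The first $k$ bits of $x^{(i)}$ depend only on the first $k$ bits of these slots. In the \emph{problem $(\pi,\psi)$}, slot $i$ is correct in $x$ if it is ready and $\psi(i,x^{(i)})$ holds.

\begin{proposition}\label{p-rep}
\emph{(i)} The problem $(\pi,\psi)$ is represented by a Lipschitz map $\Gamma:\X\rightrightarrows\ell_2$ which has a closed graph and a bounded image and verifies \emph{(D)}.

\emph{(ii)} If all $\pi(i)$ are empty and $a$ does not occur in $\psi$, then this map also verifies \emph{(L)}.

\emph{(iii)} The problem $(\pi,\psi)$ is also represented by a map $\Gamma^\flat:\X\rightrightarrows\R^4$, with $K=\R^4_+$ and $k^0=(1,0,0,0)$, which has an arithmetical graph and a bounded image and verifies \emph{(D)}.
\end{proposition}

\begin{proof}
(i) Take $\theta$ from (S1). Let $T_i(x)$ consist of $\{\emptyset\}\times\mathcal S$ and of the following pairs.
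\begin{itemize}
\item If slot $i$ is filled, the \emph{labels} $(0\sigma,\emptyset)$ with $\sigma\sqsubseteq x(i)$.
\item If slot $i$ is empty, the \emph{demands} $(1\sigma,\emptyset)$ with $\sigma\in\mathcal S$.
\item If slot $i$ is ready, the \emph{certificates} $(1\sigma,v)$, where $\sigma\in\mathcal S$, $v\in\N^\N$, and $\theta(i,x^{(i)}[k],\sigma[k],v[k])$ holds for all finite $k\leq|\sigma|$.
\end{itemize}
The three conditions on $x$ are clopen, and the conditions on the pairs are closed. So this is a system.

It satisfies the hypothesis of Lemma \ref{l-sys}\,(v). For $k=0$ this is clear. For $k\geq1$, the configurations $x$ and $x'$ have the same filled slots among those with index at most $i$, and the contents of these slots have the same first $k$ bits. This determines the labels, demands and certificates whose first entry has length at most $k$. Moreover, $T_i(x)$ is stable under shortening of the first entry.

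It remains to check \eqref{cover}. Suppose that $T_i(x')$ covers $T_i(x)$ for all $i$. If slot $i$ is filled in $x$, then the label $(0x(i),\emptyset)$ is covered, which forces $x'(i)=x(i)$. So $x'$ extends $x$. Let slot $i$ be empty in $x$ and filled in $x'$. For each $u\in\N^\N$, the demand $(1u,\emptyset)$ can be covered only by a certificate $(1u,v)$. Hence slot $i$ is ready in $x'$, and $\psi(i,x'^{(i)})$ holds by (S1).

Conversely, let $x'$ be a correct extension of $x$. All labels and certificates of $x$ are also labels and certificates of $x'$. The same holds for the demands of slots which remain empty. Let $(1\sigma,\emptyset)$ be a demand of a newly filled slot, and extend $\sigma$ to some $u\in\N^\N$. Correctness provides a certificate $(1u,v)$ of $x'$, which covers the demand.

(ii) Now $\theta$ does not involve $x$. Consider the set of those $x$ for which $T_i(x)$ covers a given pair $(\sigma,\tau)$. If $\sigma=0\sigma'$, this set is empty or equal to the closed set $\{x\mid x(i)\neq*,\ \sigma'\sqsubseteq x(i)\}$. In all other cases, membership of $x$ depends only on whether slot $i$ is filled, and so the set is clopen. Apply Lemma \ref{l-sys}\,(iv).

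(iii) For $v\in\N^\N$, let $\kappa(v)\in(0,1)$ be the continued fraction with partial quotients $v(n)+1$, and put $\kappa(\emptyset):=0$. With the system from (i), define
\[
\Gamma^\flat(x):=\big\{\big(h(x),\,\kappa(i\sigma),\,-\kappa(i\sigma),\,-\kappa(\tau)\big)\ \big|\ i\in\N,\ \sigma\in\N^\N,\ (\sigma,\tau)\in T_i(x)\big\}.
\]
The graph is arithmetical because $i$, $\sigma$ and $\tau$ can be recovered from the continued fractions. The values are nonempty, and (D) holds as before. The inclusion $\Gamma^\flat(x)\subset\Gamma^\flat(x')+tk^0+K$ says two things: $h(x')+t\leq h(x)$, and for each $(\sigma,\tau)\in T_i(x)$ with $\sigma$ infinite there is $(\sigma,\tau')\in T_i(x')$ with $\kappa(\tau')\geq\kappa(\tau)$.

In the proof of \eqref{cover}, the first half used only labels and demands with an infinite first entry. In the second half, each pair either persisted or was a demand matched by a certificate. So both halves apply to $\Gamma^\flat$, and \eqref{rep} follows from \eqref{height}.
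\end{proof}

\begin{proposition}\label{p-rep1}
Let $A\subset\N$, and call slot $i$ correct in $x$ if it is filled and $P^A_i\neq\emptyset$. This problem is represented by a map $\Gamma:\X\rightrightarrows\ell_2$ which has a closed graph and a bounded image and verifies \emph{(L)} and \emph{(T)}.
\end{proposition}

\begin{proof}
Put $T_i(x):=Q_i(x)\times\mathcal S$, where
\[
Q_i(x):=\begin{cases}\{\emptyset,\langle1\rangle\}&\text{if slot $i$ is empty,}\\[2pt]
\{\emptyset,\,0x(i)\}\cup\{1v\mid v\in P^A_i\}&\text{if slot $i$ is filled.}\end{cases}
\]
This is a system. As above, covering the labels $0x(i)$ means that $x'$ extends $x$. For a newly filled slot $i$, the sequence $\langle1\rangle$ has an extension in $Q_i(x')$ exactly when $P^A_i\neq\emptyset$. So \eqref{cover} holds. Condition (T) follows from Lemma \ref{l-sys}\,(iii), and (L) follows as in Proposition \ref{p-rep}\,(ii).
\end{proof}

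\section{The strength of the variational principles}

\begin{theorem}\label{t-main}
The following equivalences are provable in $\ACA$:

\emph{(i)} $\EVP(\mathrm L,\mathrm T)\Longleftrightarrow\CA1$;

\emph{(ii)} $\EVP(\mathrm M,\mathrm T)\Longleftrightarrow\CAp$;

\emph{(iii)} $\EVP(\mathrm L,\mathrm D)\Longleftrightarrow\CA2$;

\emph{(iv)} $\EVP(\mathrm M,\mathrm D)\Longleftrightarrow$ strong $\DC3$.

\noindent They remain valid if the principles are restricted to the compact space $X=\X$, to $Y=\ell_2$ with $K=\ell_2^+$, and to maps with a closed graph. In \emph{(iii)} and \emph{(iv)} one may require, in addition, that the maps are Lipschitz and have nonempty values and a bounded image.
\end{theorem}

\begin{proof}
The implications from right to left are Proposition \ref{p-upper}. We prove the converse ones from the restricted principles.

(i) Given $A$, take the map of Proposition \ref{p-rep1} and an Ekeland point $\bar x$ for $\mathbf o$. By Lemma \ref{l-fill}, $\bar x$ is a solution, so its filled slots form the set $\HJ(A)$. By (S2), $\CA1$ holds.

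(iii) Let $\psi(i)$ be a $\Pi^1_2$ formula, and let all $\pi(i)$ be empty. By Proposition \ref{p-rep}\,(i), (ii) and Lemma \ref{l-fill}, the problem $(\pi,\psi)$ has a solution. Its filled slots form the set $\{i\mid\psi(i)\}$.

(iv) By Proposition \ref{p-rep}\,(i) and Lemma \ref{l-fill}, every problem $(\pi,\psi)$ has a solution. We show that this implies strong $\DC3$. Let $\eta(n,W,B)$ be $\exists B'\,\psi_0(n,W,B,B')$, with $\psi_0$ a $\Pi^1_2$ formula.

Identify each nonempty finite set $F\subset\N$ with the slot $\sum_{m\in F}2^m-1$. One should think of $F$ as a guess at the stages, up to $\max F$, at which a witness exists. Let $\pi(F)$ consist of the nonempty proper initial segments of $F$; these have smaller indices. Write the content of a filled slot as $x(F)=B_F(x)\oplus B'_F(x)$. If the slots in $\pi(F)$ are filled in $x$, define a set $W(x,F)$ by its columns:
\[
W(x,F)_m:=\begin{cases}B_{F\cap[0,m]}(x)&\text{if }m\in F\text{ and }m<\max F,\\ \emptyset&\text{otherwise.}\end{cases}
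\]
Declare a ready slot $F$ correct in $x$ if
\[
\psi_0\big(\max F,\ W(x,F),\ B_F(x),\ B'_F(x)\big).
\]
This is a $\Pi^1_2$ condition on $F$ and $x^{(F)}$, so we have a problem $(\pi,\psi)$. Let $\bar x$ be a solution.

Define $G\subset\N$ by recursion: $n\in G$ if and only if the slot $F_n:=(G\cap[0,n))\cup\{n\}$ is filled in $\bar x$. Put $W_n:=B_{F_n}(\bar x)$ for $n\in G$, and $W_n:=\emptyset$ otherwise. For each $n$, the set $\pi(F_n)$ consists of the slots $F_m$ with $m\in G$ and $m<n$. These are filled, and $W(\bar x,F_n)=W^n$.

Suppose that $\eta(n,W^n,B)$ holds, with witness $B'$. If slot $F_n$ were empty, then filling it with $B\oplus B'$ would make it correct. This is impossible in a solution. So $F_n$ is filled, hence correct, and $\eta(n,W^n,W_n)$ holds.

(ii) The map used in (i) verifies (M) by Lemma \ref{l-fill}. So $\CA1$ is available. Fix $A\subset\N$. We construct a map which verifies (T) and has no minimal point, and we obtain the iterated hyperjumps of $A$ from the failure of (M).

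If the slots $0,\dots,i-1$ are filled in $x$, let $B(x,i)$ be the set with columns $A,x(0),\dots,x(i-1)$. Let $Q_i(x)$ consist of $\emptyset$ and of the following sequences, where $e\in\N$ and $v\in\N^\N$.
\begin{itemize}
\item If slot $i$ is filled: $0x(i)$.
\item If $i$ is the first empty slot: all $\langle1,e\rangle$, and all $\langle2,e\rangle v$ with $v\in P_e^{B(x,i)}$.
\item If the slots $0,\dots,i$ are filled: all $\langle1,e\rangle v$ with $e\notin x(i)$ or $v\in P_e^{B(x,i)}$, and all $\langle2,e\rangle v$ with $e\in x(i)$.
\end{itemize}
Then $T_i(x):=Q_i(x)\times\mathcal S$ is a system. Its map $\Gamma$ verifies (T) by Lemma \ref{l-sys}\,(iii).

Say that $x$ has \emph{stage} $n$ if its filled slots are exactly $0,\dots,n-1$. Put $\tilde\Gamma(x):=\Gamma(x)\times\{-n\}$ if $x$ has stage $n$, and $\tilde\Gamma(x):=\emptyset$ if $x$ has no stage. The target $\ell_2\times\R$, with its positive cone, is again identified with $\ell_2$, and $k^0$ and $z^*$ ignore the new coordinate. The configurations of a fixed stage form a closed set, and the new coordinate separates the stages. So $\tilde\Gamma$ has a closed graph, and it verifies (H) and (T).

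Let $x$ have stage $n$, and let $x'\neq x$ have stage $n'$. We claim that both $x'\preceq x$ and $\tilde\Gamma(x)\subset\tilde\Gamma(x')+K$ are equivalent to
\begin{equation}\label{step}
n'>n,\qquad x'\text{ extends }x,\qquad x'(n)=\HJ(B(x,n)).
\end{equation}
By Lemma \ref{l-sys}\,(ii), either relation requires the sequences $0x(i)$ to be covered. This gives the first two conditions in \eqref{step}, so assume these. Then $Q_i(x)=Q_i(x')$ for $i<n$, and $Q_i(x)=\{\emptyset\}$ for $i>n$. Only slot $n$ remains. All $\langle1,e\rangle$ have extensions in $Q_n(x')$ if and only if $x'(n)\subset\HJ(B(x,n))$. All $\langle2,e\rangle v\in Q_n(x)$ belong to $Q_n(x')$ if and only if $\HJ(B(x,n))\subset x'(n)$. Together with \eqref{height}, this proves the claim.

Since hyperjumps exist, \eqref{step} shows that no point of $\dom\tilde\Gamma$ is minimal. By $\EVP(\mathrm M,\mathrm T)$, the map $\tilde\Gamma$ violates (M). After dropping initial terms, we get a sequence $x_m\to x$ such that
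\[
\tilde\Gamma(x_m)\subset\tilde\Gamma(x_{m+1})+K\ \ \forall m,\qquad \tilde\Gamma(x_0)\not\subset\tilde\Gamma(x)+K .
\]
Then $x_0$ has a stage, and so has every $x_m$. The sequence is not eventually constant: otherwise $\Sigma^1_1$ induction would put each $y\in\tilde\Gamma(x_0)$ in $\tilde\Gamma(x)+K$. Deleting repetitions, we may assume that \eqref{step} holds for all consecutive terms. Let $n_m$ be the stage of $x_m$, and put $B_m:=B(x_m,n_m)$. Then $A$ is column $0$ of $B_0$, and $\HJ(B_m)$ is column $n_m+1$ of $B_{m+1}$.

Finally, take $g$ from (S2). Let $c_0$ be a program which outputs column $0$ of its oracle. Let $c_{m+1}$ be a program which accepts $e$ if $g(c_m,e)$ lies in column $n_m+1$ of its oracle, and rejects $e$ otherwise. These programs are total. Let $H_m$ be the set computed by $c_m$ from $B_m$. The sequence $(H_m)$ exists by arithmetical comprehension, $H_0=A$, and
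\[
e\in H_{m+1}\iff g(c_m,e)\in\HJ(B_m)\iff e\in\HJ(H_m).
\]
Hence $\CAp$ holds.
\end{proof}

\begin{remark}{\rm
The map $\tilde\Gamma$ is unbounded only because of its last coordinate, which serves to close the graph. Without it, the same proof gives a map with a bounded image and an $F_\sigma$ graph. So the four equivalences also hold if $\Gamma(X)$ is required in (H) to be quasi $K$-bounded, that is, contained in the sum of a bounded set and $K$.}
\end{remark}

\begin{remark}{\rm
The strength does not come from the coding of the graphs by $\Sigma^1_1$ formulas, since all the graphs used in the proof are $\Pi^0_1$. In (iii) and (iv) the values also come with explicit dense subsets. These are given by the pairs whose first entry is finite and whose second entry is finite or eventually zero.}
\end{remark}

The next result shows that the highest level needs neither (M) nor (D) as an assumption. It also shows that a very concrete case of the minimal element theorem is as strong as the abstract theorem for $\Sigma^1_3$ data.

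\begin{theorem}\label{t-closed}
The following statements are equivalent over $\ACA$:

\emph{(a)} strong $\DC3$;

\emph{(b)} $\MET_3$;

\emph{(c)} if $X$ is a complete separable metric space, $K=\ell_2^+$, $k^0\in K\setminus\{0\}$, and $\Gamma:X\rightrightarrows\ell_2$ has a closed graph and a bounded image, then each $x_0\in\dom\Gamma$ has an Ekeland point;

\emph{(d)} statement \emph{(c)} for $X=\X$ and for Lipschitz maps with nonempty values;

\emph{(e)} $\EVP(\mathrm M,\mathrm D)$ for $X=\X$, $Y=\R^4$, $K=\R^4_+$ and maps with an arithmetical graph and a bounded image.
\end{theorem}

\begin{proof}
Assume (a). Then (b) is Theorem \ref{t-met}. Statement (c) follows from (b) and Lemma \ref{l-c0}\,(ii), and (d) is a special case of (c). Statement (e) follows from Proposition \ref{p-upper}.

Conversely, each of (b), (d) and (e) implies that every problem $(\pi,\psi)$ has a solution. For (b) and (d), use Proposition \ref{p-rep}\,(i) and Lemma \ref{l-fill}, noting that the order is $\Pi^1_2$ and verifies (C0). For (e), use Proposition \ref{p-rep}\,(iii) and Lemma \ref{l-fill}. As shown in part (iv) of the proof of Theorem \ref{t-main}, this gives (a).
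\end{proof}

We now pass to set theory. Friedman, Gitman and Kanovei \cite[Th.~1.1 and Sect.~1]{FGK} constructed a model of ZF with countable choice in which dependent choice fails for a parameter-free $\Pi^1_2$ formula $\varphi$. That is, $\forall U\,\exists V\,\varphi(U,V)$ holds in the model, but there is no sequence $(W_n)$ with $\varphi(W_n,W_{n+1})$ for all $n$.

\begin{corollary}\label{c-zf}
\emph{(i)} ZF proves the scalar Ekeland principle on all complete separable metric spaces. It also proves $\EVP(\mathrm L,\mathrm T)$, $\EVP(\mathrm M,\mathrm T)$ and $\EVP(\mathrm L,\mathrm D)$.

\emph{(ii)} There is a map $\Gamma:\X\rightrightarrows\ell_2$, defined without parameters, with the following properties. ZF proves that $\Gamma$ is Lipschitz, has nonempty values, a closed graph and a bounded image, and verifies \emph{(M)} and \emph{(D)}. If ZF is consistent, then ZF with countable choice does not prove that $\mathbf o$ has an Ekeland point.

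\emph{(iii)} Assertion \emph{(ii)} also holds for a map into $(\R^4,\R^4_+)$, with ``Borel graph'' in place of ``closed graph'' and without the Lipschitz property.
\end{corollary}

\begin{proof}
In ZF, the subsets of $\N$ form a model of $\mathsf Z_2$. Once a dense sequence is fixed, each point of a complete separable metric space has a canonical code, and so has each sequence of points. A closed set is coded by the rational balls which miss it. So the statements of second-order arithmetic considered here have their usual meaning.

(i) The first three systems in \eqref{chain} are contained in $\mathsf Z_2$, and a lower semicontinuous function has a closed epigraph. Apply Proposition \ref{p-upper}.

(ii), (iii) Let $\eta(n,W,B)$ say that $n=0$ or $\varphi(W_{n-1},B)$. Form the problem $(\pi,\psi)$ from $\eta$ as in the proof of Theorem \ref{t-main}\,(iv), and take the maps $\Gamma$ and $\Gamma^\flat$ of Proposition \ref{p-rep}. Their properties were proved in $\ACA$. An Ekeland point for $\mathbf o$ yields a set $W$ as in strong dependent choice for $\eta$. In the model of \cite{FGK}, a witness exists at every stage $n$. So we would have $\varphi(W_n,W_{n+1})$ for all $n$, which is impossible there.
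\end{proof}

\begin{remark}{\rm
By Corollary \ref{c-zf}, no argument in ZF with countable choice can derive \cite[Cor.~3.6]{Qiu14} or \cite[Cor.~5.14]{HZ} from the scalar principle on separable spaces. This is so whatever scalarization is used, and even for Lipschitz maps on a compact space. There is no conflict with the equivalences in \cite{Bru,DM,Tur10,Tur13}, which use the scalar principle on arbitrary metric spaces.}
\end{remark}

\begin{remark}{\rm
The two highest levels depend on the sets $\Gamma(x)+K$ not being closed. If $k^0\in\operatorname{int}K$, then (D) implies (T), and so $\CAp$ suffices for all four principles. Similarly, let $\Gamma$ be Lipschitz with nonempty values and verify (H). Then $x\mapsto\operatorname{cl}(\Gamma(x)+K)$ verifies (H), (T) and (L), the last because $x\mapsto\operatorname{dist}(y,\Gamma(x)+K)$ is continuous. For such maps, taking the closure of the right-hand side of \eqref{order} therefore brings the principle down from strong $\DC3$ to at most $\CA1$.}
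\end{remark}

\end{document}
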